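# MINIMAX ESTIMATION OF DISTANCE DISTRIBUTIONS IN COMPLEX SURVEYS: THE ROLE OF THE NORM

Claude

*Autonomous unpublished manuscript*

Survey data can be screened for outliers using the distribution of the distances from the population units to their center. Wang and Opsomer estimate this distribution for a general norm, with either the mean or a generalized median as center. We determine the smallest possible worst-case error in Wasserstein distance, assuming a bounded design effect and a bounded fourth moment. For the mean and any norm on $\mathbb R^p$, the minimax risk of estimators that know the first- and second-order inclusion probabilities has order $\Delta/\sqrt n$ when $n\ge16p^2$. Here $\Delta$ is the Banach–Mazur distance from the norm to a Euclidean norm. For the Minkowski norm $\ell_q$, the order is $\tau=\min(p,n)^{|1/2-1/q|}/\sqrt n$ in every dimension. For the median, suppose also that $p\ge2$, that $n$ is large, and that the population's mean distance from every line is bounded below. The order is then $n^{-1/2}$ in every dimension if $1<q\le2$, and $\tau^{1/(q-1)}$ if $2<q<\infty$. The plug-in estimator attains all of these rates.

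*AMS 2000 subject classifications:* Primary 62D05, 62C20; secondary 62G05, 46B20

*Keywords and phrases:* design effect, generalized median, Minkowski distance, Banach–Mazur distance, Mazur map

**1. Introduction.** A survey record can be implausible as a whole while each of its entries looks ordinary. One way to find such records is to measure the distance from each record to the center of its subpopulation, and to compare that distance with those of the other units. The analyst has to choose a norm and a center, and both the center and the reference distribution must be estimated from a complex sample, often with many variables.

Wang and Opsomer (n.d.), referred to below as WO, gave a design-based theory for this procedure. They allow a general norm and two centers, the mean and a generalized median. They prove $\sqrt n$-consistency for designs whose variance is at most a constant multiple of that under simple random sampling. In their theory the dimension $p$ is fixed, the populations have a smooth limit, and the sample size grows faster than $N^{2p/(2p+1)}$, where $N$ is the population size. For the median they also require a nonsingular Hessian. Under these conditions every norm and both centers give the same rate. The theory therefore does not say what the analyst's choices cost, or whether another estimator could do better.

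In this article we answer these questions with finite-sample bounds in Wasserstein distance. We keep a bound on the design effect and a moment condition. For the median we add a quantitative form of WO's condition that the population not lie on a line. No smooth limit or Hessian is assumed.

First, we solve the mean-based problem for every norm, up to constants that depend only on the design effect. For $n\ge16p^2$ and estimators that know the inclusion probabilities of the first two orders, the minimax risk has order $\Delta/\sqrt n$. Thus a family of norms admits a uniform $\sqrt n$ guarantee exactly when its members are uniformly equivalent to Euclidean norms.

Second, we solve the problem for Minkowski distances in all dimensions, with both centers and with the design fully known. When $p\ge n$ and $n$ is large, the rates are as follows.

| Exponent | Mean as center | Median as center |
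|---|---|---|
| $1<q<2$ | $n^{-(1-1/q)}$ | $n^{-1/2}$ |
| $q=2$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $2<q<\infty$ | $n^{-1/q}$ | $n^{-1/(q(q-1))}$ |

For $q<2$ the median keeps the $\sqrt n$ rate, although the design condition does not give that rate for its estimating equation in the dual norm. For $q>2$, a vanishing fraction of units at the center can turn noise spread over many variables into a much larger shift in a single variable.

Third, two of the slow rates are not caused by the design. Suppose that $p\ge n+2$ and $N\ge n(\log n)^5$. Then no design chosen in advance of the population improves the rate for the mean with $q<2$, or for the median with $q>2$, by more than a logarithmic factor.

Design-based limit theory for nonsmooth statistics has been extended by Wang and Opsomer (2011), Boistard et al. (2017) and Han and Wellner (2021). Chaouch and Goga (2012) estimate the median in a Hilbert space from survey data. These works do not give minimax bounds that are uniform in the norm or the dimension. Chen et al. (2020) study worst-case populations under a known design, mainly for scalar means. For independent observations, Aden-Ali et al. (2026) study mean estimation in Minkowski norms under a covariance condition. Medians in Banach spaces are treated by Kemperman (1987) and Romon (2022), and Minsker and Strawn (2024) give growth and error bounds for the Euclidean median. To our knowledge, the order $\Delta/\sqrt n$, the design-based $\sqrt n$ bound for $q<2$ and the sharp exponent $1/(q(q-1))$ are new.

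The proofs use several known devices. The lower bound for general norms combines the duality behind Kwapień's (1972) characterization of Hilbert spaces with the sine transformation of Krivine (1979). The median bounds pass from $\ell_q$ to $\ell_2$ through the Mazur map, as Matoušek (1997) did for expander graphs. The bound for arbitrary designs uses moment matching, following Lepski et al. (1999) and Cai and Low (2011).

Sections 2 and 3 give the estimators and assumptions. Section 4 states the results, and Section 5 describes the populations behind the lower bounds. The longer proofs are in the appendices.

**2. Distance Distribution Functions and Estimators.** We work with a single subpopulation $U$ of $N$ units, carrying fixed vectors $\mathbf y_i\in\mathbb R^p$. A sample $S$ is drawn with inclusion probabilities $\pi_i>0$ and $\pi_{ij}$, and with integer expected size $n$. For a scalar, vector or matrix variable $z$, write

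$$Pz=\frac1N\sum_U z_i,\qquad \widehat Pz=\frac1N\sum_S\frac{z_i}{\pi_i}.$$

Given a norm $\|\cdot\|$ and a center $\boldsymbol\gamma$, the distance distribution and its estimator are

$$D_d(\boldsymbol\gamma)=P\,\mathrm I(\|\mathbf y-\boldsymbol\gamma\|\le d),\qquad \widehat D_d(\boldsymbol\gamma)=\widehat P\,\mathrm I(\|\mathbf y-\boldsymbol\gamma\|\le d).$$

The mean is $\boldsymbol\mu=P\mathbf y$, estimated by $\hat{\boldsymbol\mu}=\widehat P\mathbf y$. The generalized median $\mathbf m$ minimizes $F(\boldsymbol\gamma)=P\|\mathbf y-\boldsymbol\gamma\|$, and $\hat{\mathbf m}$ is any minimizer of $\widehat F(\boldsymbol\gamma)=\widehat P\|\mathbf y-\boldsymbol\gamma\|$. Our design assumption forces $\widehat P1=1$, so $\widehat D(\hat{\boldsymbol\mu})$ and $\widehat D(\hat{\mathbf m})$ are the estimators of WO.

Errors are measured by the Wasserstein distance

$$W(D,\widetilde D)=\int_0^\infty|D_t-\widetilde D_t|\,dt,$$

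which is also the average absolute difference between corresponding quantiles.

The *Banach–Mazur distance* $\Delta$ is the smallest number for which some inner-product norm $|\cdot|$ satisfies $\|\mathbf x\|\le|\mathbf x|\le\Delta\|\mathbf x\|$ for all $\mathbf x$. For the Minkowski norm $\|\cdot\|_q$ we have $\Delta\le p^{|1/2-1/q|}$. We write $q'$ for the conjugate exponent of $q$, and

$$(1)\qquad \tau=\frac{\min(p,n)^{|1/2-1/q|}}{\sqrt n}.$$

Replacing $q$ by $q'$ leaves $\tau$ unchanged, and $n^{-1/2}\le\tau\le1$. The letters $c$ and $C$ denote positive constants that may change between lines and never depend on $n$, $N$ or $p$.

**3. Assumptions.** The first assumption bounds the design effect.

ASSUMPTION 3.1. *For some $1\le K\le n$ and every real variable $z$,*
$$E(\widehat Pz-Pz)^2\le\frac Kn\,P(z-Pz)^2.$$

This follows from Assumption 3.2(2) of WO when their constant is the same for all variables. Taking $z\equiv1$ shows that $\widehat P$ is a probability measure.

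ASSUMPTION 3.2. *The population satisfies $P\|\mathbf y\|^4\le1$.*

The value 1 only fixes the unit of length. The last assumption is needed for the median alone.

ASSUMPTION 3.3. *For some $0<r\le1/4$, every line $L\subset\mathbb R^p$ satisfies $P\operatorname{dist}(\mathbf y,L)\ge r$.*

For $\ell_q$ with $1<q<\infty$, this makes $\mathbf m$ unique, as the proof of Theorem 3 shows. It does not do so for $q=1$ or $q=\infty$, and we do not treat the median in those two cases.

An *estimator* is any rule, possibly randomized, that produces a distribution function from $S$, the sampled vectors, and all $\pi_i$ and $\pi_{ij}$. For a given norm, $n$ and $K$, define

$$R_{\rm mean}=\inf_{\widetilde D}\ \sup\ E\,W\big(\widetilde D,D(\boldsymbol\mu)\big).$$

The supremum runs over all $N$, designs and populations satisfying Assumptions 3.1–3.2. Define $R_{\rm med}$ in the same way, with target $D(\mathbf m)$ and with Assumption 3.3 added for a given $r$.

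**4. Main results.**

4.1. *Mean-based distance distribution.* Two lemmas serve both centers. The first separates the error in the center from the error in the distribution function.

LEMMA 1. *Under Assumptions 3.1–3.2, for any fixed $\boldsymbol\gamma$ and random $\hat{\boldsymbol\gamma}$,*
$$E\,W\big(\widehat D(\hat{\boldsymbol\gamma}),D(\boldsymbol\gamma)\big)\le E\|\hat{\boldsymbol\gamma}-\boldsymbol\gamma\|+2(1+\|\boldsymbol\gamma\|)\sqrt{K/n}.$$

PROOF. Moving the center changes each distance by at most $\|\hat{\boldsymbol\gamma}-\boldsymbol\gamma\|$, which therefore bounds $W(\widehat D(\hat{\boldsymbol\gamma}),\widehat D(\boldsymbol\gamma))$. Put $b=1+\|\boldsymbol\gamma\|$. Markov's inequality gives $1-D_t(\boldsymbol\gamma)\le b^4/t^4$. Hence $E|\widehat D_t(\boldsymbol\gamma)-D_t(\boldsymbol\gamma)|\le\sqrt{K/n}\,\min(1,b^2/t^2)$. Integrate over $t$. $\square$

LEMMA 2. *Suppose Assumption 3.1 holds.*

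1. *If $P\|\mathbf z\|^2\le1$, then $E\|\widehat P\mathbf z-P\mathbf z\|\le\Delta\sqrt{K/n}$.*
2. *If $1\le q\le\infty$ and $P\|\mathbf z\|_q^2\le1$, then $E\|\widehat P\mathbf z-P\mathbf z\|_q\le3\sqrt K\,\tau$.*
3. *For scalar $z$ and $2\le s<\infty$, $E|\widehat Pz-Pz|^s\le2^s(K/n)P|z|^s$.*

PROOF. For part 1, sum Assumption 3.1 over an orthonormal basis of the inner product that defines $\Delta$.

For part 2, regard $\widehat P-P$ as an operator from vector-valued $L_2(P)$ to vector-valued $L_2$ of the design. With values in $\ell_2$, its norm is at most $\sqrt{K/n}$. With values in any normed space, its norm is at most 3, because
$$\|(\widehat P-P)\mathbf z\|\le2P\|\mathbf z\|+\big|(\widehat P-P)\|\mathbf z\|\big|.$$
Both bounds hold for complex scalars. Interpolate between $\ell_2$ and either $\ell_1$ or $\ell_\infty$, using the mixed-norm Riesz–Thorin theorem (Benedek and Panzone 1961). This gives the bound $3(K/n)^{1/2-|1/2-1/q|}$, which covers $p\ge n$. Part 1 covers $p<n$.

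For part 3, interpolate between the scalar $L_2$ bound $\sqrt{K/n}$ and the $L_\infty$ bound 2. $\square$

Part 1 simply replaces the norm by the nearest Euclidean one. The next theorem shows that this loses only a constant factor, whatever the norm.

THEOREM 1. *For every norm on $\mathbb R^p$, under Assumptions 3.1–3.2,*
$$E\,W\big(\widehat D(\hat{\boldsymbol\mu}),D(\boldsymbol\mu)\big)\le5\Delta\sqrt{K/n}.$$
*If $n\ge16p^2$, then*
$$(2)\qquad \frac{\Delta}{108\sqrt n}\le R_{\rm mean}\le\frac{5\sqrt K\,\Delta}{\sqrt n}.$$

PROOF. The upper bound follows from Lemmas 1 and 2, since $\|\boldsymbol\mu\|\le1\le\Delta$. The lower bound is proved in Appendix B. $\square$

COROLLARY 1. *Fix $K$ and a family of norms, on spaces of any finite dimensions. Then $\sqrt n\,R_{\rm mean}$ is bounded over the family and all $n\ge K$ if and only if $\Delta$ is bounded over the family.*

In Theorem 1 the estimator does not know the design beyond its first two orders. For Minkowski norms, both that restriction and the condition $n\ge16p^2$ can be removed.

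THEOREM 2. *Let the norm be $\ell_q$, with $1\le q\le\infty$, $p\ge1$ and $n\ge4$. For an absolute constant $c$,*
$$c\,\tau\le R_{\rm mean}\le7\sqrt K\,\tau.$$
*The estimator $\widehat D(\hat{\boldsymbol\mu})$ attains the upper bound. The lower bound holds for a single design that is fully known to the estimator.*

PROOF. The upper bound follows from Lemmas 1 and 2. See Appendix B for the lower bound. $\square$

4.2. *Median-based distance distribution.* The usual analysis of a median bounds its error by the dual norm of the estimating function. For $q<2$, Lemma 2 would then give only the rate $\tau$. We obtain $n^{-1/2}$ by comparing the noise in each variable with the curvature of the sample objective in that variable.

THEOREM 3. *Let the norm be $\ell_q$, $1<q<\infty$. Under Assumptions 3.1–3.3,*
$$(3)\qquad E\|\hat{\mathbf m}-\mathbf m\|_q+E\,W\big(\widehat D(\hat{\mathbf m}),D(\mathbf m)\big)\le C\times\begin{cases}n^{-1/2},&1<q\le2,\\ \tau^{1/(q-1)},&2<q<\infty,\end{cases}$$
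*where $C$ depends only on $q$, $r$ and $K$.*

THEOREM 4. *Let the norm be $\ell_q$, with $1<q<\infty$, $p\ge2$ and $n\ge n_0(q)$. For a constant $c$ depending only on $q$,*
$$R_{\rm med}\ge c\times\begin{cases}n^{-1/2},&1<q\le2,\\ \tau^{1/(q-1)},&2<q<\infty.\end{cases}$$
*This holds for the fully known design that selects one unit independently and uniformly from each of $n$ pairs.*

Both theorems are proved in Appendix B. Even for fixed $p$, the rate for $q>2$ is $n^{-1/(2(q-1))}$. So for $q>2$, keeping the population away from lines cannot replace WO's Hessian condition as a guarantee of $\sqrt n$-consistency.

4.3. *Measures of outlyingness.* For a fixed location $\mathbf y^0$, WO estimate the outlyingness $\Omega(\mathbf y^0)=D_{\|\mathbf y^0-\boldsymbol\gamma\|}(\boldsymbol\gamma)$ by $\widehat\Omega(\mathbf y^0)=\widehat D_{\|\mathbf y^0-\hat{\boldsymbol\gamma}\|}(\hat{\boldsymbol\gamma})$. Lemma 2 and Theorem 3 supply the quantity $e$ in the following bound.

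COROLLARY 2. *Suppose Assumption 3.1 holds and $E\|\hat{\boldsymbol\gamma}-\boldsymbol\gamma\|\le e$. Put $d=\|\mathbf y^0-\boldsymbol\gamma\|$. For $t\ge1$, with probability at least $1-2/t$,*
$$D_{d-2te}(\boldsymbol\gamma)-t\sqrt{K/n}\ \le\ \widehat\Omega(\mathbf y^0)\ \le\ D_{d+2te}(\boldsymbol\gamma)+t\sqrt{K/n}.$$

PROOF. Except with probability $1/t$, we have $\|\hat{\boldsymbol\gamma}-\boldsymbol\gamma\|\le te$. In that case $\widehat\Omega(\mathbf y^0)$ lies between the two values $\widehat D_{d\pm2te}(\boldsymbol\gamma)$. Each has variance at most $K/(4n)$. Apply Chebyshev's inequality. $\square$

4.4. *Arbitrary designs.* For the mean with $2<q<\infty$, the design matters. Under independent selection from pairs, the type 2 inequality for $\ell_q$ gives $E\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|_q\le\sqrt{q/n}$. The other two slow rates persist under every design, including simple random sampling.

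THEOREM 5. *Let $p\ge n+2$, $N\ge n(\log n)^5$ and $n\ge n_0(q)$. Fix any design that selects at most $n$ of the $N$ units, and any estimator, which may know the design. With $c$ depending only on $q$, the following hold.*

1. *If $1\le q<2$, the risk for $D(\boldsymbol\mu)$ is at least $c\,n^{-(1-1/q)}(\log n)^{-2}$ at some population satisfying Assumption 3.2.*
2. *If $2<q<\infty$, the risk for $D(\mathbf m)$ is at least $c\,n^{-1/(q(q-1))}(\log n)^{-2/(q-1)}$ at some population satisfying Assumptions 3.2–3.3.*

PROOF. See Appendix B. $\square$

**5. Least favorable populations.** All of our lower bounds use populations with some units at or near the center. They do not exclude faster rates for populations known to stay away from their centers.

5.1. *Paired designs.* Let $N=2n$, and label the units $(h,s)$ with $h\le n$ and $s=\pm1$. A *paired design* selects the units $(h,\sigma_h)$, where the $\sigma_h$ are pairwise independent fair signs. All paired designs have the same $\pi_i$ and $\pi_{ij}$. They satisfy Assumption 3.1 with $K=1$, because
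$$E(\widehat Pz-Pz)^2=\frac1{n^2}\sum_h\Big(\frac{z_{h,+}-z_{h,-}}2\Big)^2\le\frac1nP(z-Pz)^2.$$

Give each pair two candidate values $\mathbf v_{h,+}$ and $\mathbf v_{h,-}$, and call some of the pairs *active*. For $g\in\{\pm1\}^n$, define two populations.

- In the *split* population, unit $(h,s)$ of an active pair has value $\mathbf v_{h,sg_h}$.
- In the *tied* population, both units of an active pair have value $\mathbf v_{h,g_h}$.

In both, unit $(h,s)$ of an inactive pair has value $\mathbf v_{h,s}$. For either center, all split populations have the same distance distribution $D^0$. Write $D^g$ for that of the tied population.

LEMMA 3. *Every estimator has worst-case risk at least $\frac12E\,W(D^0,D^g)$ over the split and tied populations, in each of the following settings.*

1. *The design is a known paired design with $\sigma$ uniform on a subgroup $G$ of $\{\pm1\}^n$, and $g$ is uniform on $G$.*
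2. *The worst case is also taken over paired designs, and $g$ is any vector of pairwise independent fair signs.*

PROOF. The data from a tied population are a function of $(\sigma,g)$. The data from the split population with index $g^0$ are the same function of $(\sigma,\sigma g^0)$, where products are taken coordinatewise.

In setting 1, draw $g^0$ uniformly from $G$. Both pairs are then uniform on $G\times G$.

In setting 2, sample the tied population with independent signs. For the split population, draw $g^0$ uniformly from $\{\pm1\}^n$ and use the paired design $\sigma=g^0g$, with $g$ independent of $g^0$. Then $(\sigma,\sigma g^0)=(\sigma,g)$, with $\sigma$ uniform and independent of $g$.

In each setting the data have the same law in the two experiments. The two average risks of $\widetilde D$ therefore sum to $E[W(\widetilde D,D^0)+W(\widetilde D,D^g)]\ge E\,W(D^0,D^g)$. $\square$

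For the mean, we take at most $n/4$ active pairs, with $\mathbf v_{h,\pm}=\pm\mathbf u_h$ and $\|\mathbf u_h\|\le1$, and put all other units at the origin. A split population has mean zero, so $D^0_t\ge3/4$ for all $t\ge0$. A tied population has mean $n^{-1}\sum g_h\mathbf u_h$, and $D^g_t\le1/4$ whenever $t$ is below the norm of that mean. Hence

$$(4)\qquad W(D^0,D^g)\ge\frac1{2n}\Big\|\sum_hg_h\mathbf u_h\Big\|.$$

5.2. *A median held by a small atom.* Units at the origin hold the median there until the pull of the other units exceeds their mass. If the first variable alone brings the pull to this threshold, noise in the remaining variables releases the median. It then moves a substantial part of its distance along the first variable. Below, $\mathbf e_j$ are the coordinate vectors.

LEMMA 4. *Let the norm be $\ell_q$, $1<q<\infty$. Suppose that a fraction $a$ of the units lies at the origin, that every other unit lies at some $\pm\mathbf e_j$, and that each of $\pm\mathbf e_1,\pm\mathbf e_2$ carries a fraction at least $1/8$. Then Assumptions 3.2–3.3 hold with $r=1/4$. Put $\beta=\|\boldsymbol\mu\|_{q'}-a$ and $\boldsymbol\mu^*=(\mu_2,\dots,\mu_p)$.*

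1. *If $\beta\le0$, then $\mathbf m=\mathbf 0$, so all distances to $\mathbf m$ are at most 1.*
2. *If $q\ge2$, $\beta>0$, $|\mu_1|\le a$ and $\|\boldsymbol\mu^*\|_{q'}\le a/2$, then*
$$\int_1^\infty\{1-D_t(\mathbf m)\}\,dt\ge\frac{\beta^{1/(q-1)}}{64}.$$

PROOF. Every line lies in a hyperplane $\{w_1x_1+w_2x_2=b\}$ with $\|(w_1,w_2)\|_{q'}=1$. The distances from $\pm\mathbf e_1,\pm\mathbf e_2$ to this hyperplane sum to at least $2(|w_1|+|w_2|)\ge2$. This gives Assumption 3.3, and Assumption 3.2 is immediate.

For $\mathbf y=\pm\mathbf e_j$ we have $\|\mathbf y-\boldsymbol\gamma\|\ge1-\langle\mathbf y,\boldsymbol\gamma\rangle$. Thus
$$(5)\qquad F(\boldsymbol\gamma)-F(\mathbf 0)\ge a\|\boldsymbol\gamma\|-\langle\boldsymbol\mu,\boldsymbol\gamma\rangle\ge-\beta\|\boldsymbol\gamma\|,$$
which proves part 1.

For part 2, if $\|\boldsymbol\gamma\|=s\le1/2$, concavity of $t^{1/q}$ gives
$$\|\mathbf y-\boldsymbol\gamma\|\le\{(1-\langle\mathbf y,\boldsymbol\gamma\rangle)^q+s^q\}^{1/q}\le1-\langle\mathbf y,\boldsymbol\gamma\rangle+2^{q-2}s^q.$$
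Take $s=\frac12\beta^{1/(q-1)}\le\frac12$, and choose $\boldsymbol\gamma$ with $\langle\boldsymbol\mu,\boldsymbol\gamma\rangle=s\|\boldsymbol\mu\|_{q'}$. Then $F(\boldsymbol\gamma)-F(\mathbf 0)\le-\beta s/2$, so (5) forces $\|\mathbf m\|\ge s/2$.

The hypotheses imply $a>0$, and (5) also gives
$$a\|\mathbf m\|\le\langle\boldsymbol\mu,\mathbf m\rangle\le a|m_1|+a\|\mathbf m\|/2.$$
Hence $|m_1|\ge s/4$. One of $\pm\mathbf e_1$ lies at distance at least $1+|m_1|$ from $\mathbf m$ and carries a fraction at least $1/8$. $\square$

## APPENDIX A: GEOMETRIC RESULTS

LEMMA A.1. *For every norm on $\mathbb R^p$ and every integer $H\ge4p^2$, there are vectors $\mathbf u_1,\dots,\mathbf u_H$ of norm at most 1 and pairwise independent fair signs $g_1,\dots,g_H$ such that*
$$E\Big\|\sum_hg_h\mathbf u_h\Big\|\ge\frac{\Delta\sqrt H}{12}.$$

PROOF. *Step 1: two covariance matrices.* Let $\mathcal K$ be the convex hull of $\{\mathbf x\mathbf x^\top:\|\mathbf x\|=1\}$. We claim that $\Delta^2\Lambda_1\preceq\Lambda_2$ for some $\Lambda_1,\Lambda_2\in\mathcal K$.

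Otherwise the compact convex set $\Delta^2\mathcal K$ is disjoint from the closed convex set $\{\Lambda-T:\Lambda\in\mathcal K,\ T\succeq0\}$. Some symmetric matrix $\Psi$ then satisfies
$$\Delta^2\min_{\|\mathbf x\|=1}\mathbf x^\top\Psi\mathbf x>\sup_{\Lambda,T}\operatorname{tr}\{\Psi(\Lambda-T)\}.$$
Finiteness of the supremum forces $\Psi\succeq0$, and the supremum then equals $\max_{\|\mathbf x\|=1}\mathbf x^\top\Psi\mathbf x$. So $\Psi$ is positive definite and defines an inner-product norm with distortion less than $\Delta$, a contradiction.

Next, as in Kiefer and Wolfowitz (1960), let $\Lambda_3$ maximize the determinant over $\mathcal K$. Differentiating $\log\det$ in the direction $\mathbf x\mathbf x^\top-\Lambda_3$ gives $\mathbf x^\top\Lambda_3^{-1}\mathbf x\le p$ for $\|\mathbf x\|\le1$.

*Step 2: the vectors.* By Carathéodory's theorem, $(\Lambda_2+\Lambda_3)/2$ is a convex combination $\sum\lambda_i\mathbf x_i\mathbf x_i^\top$ of at most $2p^2$ terms, with $\|\mathbf x_i\|=1$. List each $\mathbf x_i$ exactly $\lceil H\lambda_i/2\rceil$ times. This uses at most $H/2+2p^2\le H$ entries. Add zeros to obtain $\mathbf u_1,\dots,\mathbf u_H$. Then
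$$\Sigma=\frac1H\sum_h\mathbf u_h\mathbf u_h^\top\succeq\frac{\Lambda_2+\Lambda_3}4,\qquad \mathbf u_h^\top\Sigma^{-1}\mathbf u_h\le4p.$$

*Step 3: correlated signs.* Let $\mathbf Z_0$ be a symmetric, finitely supported random vector with $\|\mathbf Z_0\|=\Delta$ and $E\mathbf Z_0\mathbf Z_0^\top=\Delta^2\Lambda_1\preceq4\Sigma$. Put $\mathbf Z=\mathbf Z_0\,\mathrm I(\mathbf Z_0^\top\Sigma^{-1}\mathbf Z_0\le8p)$. Markov's inequality gives $E\|\mathbf Z\|\ge\Delta/2$. Define
$$t_h=\frac{\mathbf u_h^\top\Sigma^{-1}\mathbf Z}{3\sqrt H},\qquad\text{so that}\qquad|t_h|\le\frac{\sqrt{32}\,p}{3\sqrt H}<1.$$
Given $\mathbf Z$, draw independent signs $g_h^{(1)}$ with means $t_h$. They are fair by symmetry. Since $\sum t_h\mathbf u_h=\sqrt H\,\mathbf Z/3$, Jensen's inequality gives $E\|\sum g_h^{(1)}\mathbf u_h\|\ge\Delta\sqrt H/6$.

*Step 4: removing the correlations.* Let $\Gamma_{hl}=Et_ht_l$, which equals $Eg_h^{(1)}g_l^{(1)}$ for $h\ne l$. If $V$ has rows $\mathbf u_h^\top$, then
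$$0\preceq\Gamma\preceq\tfrac49V(V^\top V)^{-1}V^\top\preceq\tfrac49I.$$
The matrix $\Gamma^\circ$, obtained by setting the diagonal to zero, therefore has operator norm at most $4/9$.

The operator norm is submultiplicative for entrywise products. So the entrywise sine $\sin[\pi\Gamma^\circ/2]$ has norm at most $\sinh(2\pi/9)<1$, and $I-\sin[\pi\Gamma^\circ/2]$ is a correlation matrix. Let $g^{(2)}$ be the signs of a centered Gaussian vector with this covariance. The arcsine formula gives $Eg_h^{(2)}g_l^{(2)}=-\Gamma_{hl}$ for $h\ne l$.

Let $g$ equal $g^{(1)}$ or $g^{(2)}$, each with probability $1/2$. Its coordinates are fair and uncorrelated, hence pairwise independent. Step 3 gives the stated bound. $\square$

For $1<q<\infty$, let $M(t)=|t|^{q/2}\operatorname{sgn}t$ and $\psi(t)=|t|^{q-1}\operatorname{sgn}t$, applied to vectors coordinatewise. The Mazur map $M$ sends the unit sphere of $\ell_q$ onto that of $\ell_2$. Put $Q=\max(q,2)$.

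LEMMA A.2. *For unit vectors $\mathbf a,\mathbf b$ of $\ell_q$, with constants depending only on $q$,*
$$(6)\qquad c\|\mathbf a-\mathbf b\|_q^{Q}\le\|M\mathbf a-M\mathbf b\|_2^2\le C\|\mathbf a-\mathbf b\|_q^{\min(q,2)},$$
$$(7)\qquad 1-\langle\psi(\mathbf a),\mathbf b\rangle\ge c\|M\mathbf a-M\mathbf b\|_2^2.$$

PROOF. Display (6) is Mazur's estimate; see Benyamini and Lindenstrauss (2000, Chapter 9).

Display (7) is a signed form of the inequality of Aldaz (2008). Put $\nu=\min(1/q,1/q')$. For $A,B\ge0$, the arithmetic–geometric mean inequality gives
$$(1-\nu)A+\nu B-\nu(\sqrt A-\sqrt B)^2=(1-2\nu)A+2\nu\sqrt{AB}\ge A^{1-\nu}B^\nu.$$
Consequently, when $st\ge0$,
$$|s|^q/q'+|t|^q/q-\psi(s)t\ge\tfrac\nu2(Ms-Mt)^2.$$
When $st<0$, the left side is at least $\nu(|s|^q+|t|^q)$, which gives the same bound. Sum over coordinates. $\square$

## APPENDIX B: PROOFS

### Proof of Theorem 1

PROOF. Take $H=\lfloor n/4\rfloor$ active pairs. Since $n\ge16p^2$, we have $H\ge4p^2$ and $H\ge n/5$. Use the vectors and signs of Lemma A.1, with independent signs on the inactive pairs. Lemma 3(2) and (4) give
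$$R_{\rm mean}\ge\frac{\Delta\sqrt H}{48n}\ge\frac{\Delta}{108\sqrt n}.\qquad\square$$

### Proof of Theorem 2

PROOF. Suppose first that $q\le2$, and use independent signs. Put $k=\min(p,\lfloor n/4\rfloor)$ and $l=\lfloor n/(4k)\rfloor$. For each $j\le k$, take $l$ active pairs with $\mathbf u_h=\mathbf e_j$. A sum of $l$ independent fair signs has expected absolute value at least $\sqrt l/2$. Jensen's inequality therefore gives $E\|\sum g_h\mathbf u_h\|_q\ge k^{1/q}\sqrt l/2$. Since $k\ge\min(p,n)/8$ and $l\ge n/(8k)$, Lemma 3(1) and (4) give the lower bound $c\tau$.

Now let $q>2$. Let $k=2^j$ be the largest power of two not exceeding $\min(p,n/4)$. Let $t$ be the largest integer with $H=k4^t\le n/4$. Then $k\ge\min(p,n)/8$ and $H>n/16$. Index $H$ active pairs by $h=(a,b,\bar b)\in\mathbb F_2^j\times\mathbb F_2^t\times\mathbb F_2^t$, and define the unit vectors
$$\mathbf u_h=k^{-1/q}(-1)^{b\cdot\bar b}\big((-1)^{a\cdot x}\big)_{x\in\mathbb F_2^j},$$
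padded with zeros. The factor $(-1)^{b\cdot\bar b}$ is a bent function (Rothaus 1976).

Let $G$ consist of the sign vectors that are arbitrary on inactive pairs and have the form
$$g_h=\pm(-1)^{\alpha\cdot a+\beta\cdot b+\bar\beta\cdot\bar b}$$
on active pairs. These are balanced half-samples in the sense of McCarthy (1969). The set $G$ is a group, and its uniform law has pairwise independent fair coordinates. Summing over $a$, $b$ and $\bar b$ gives $\sum g_h\mathbf u_h=\pm k^{1-1/q}2^t\mathbf e_\alpha$, whose norm is $k^{1/2-1/q}\sqrt H$. Apply Lemma 3(1) and (4). $\square$

### Proof of Theorem 3

PROOF. Write $\|\cdot\|$ for $\|\cdot\|_q$ and $\tilde{\mathbf x}=\mathbf x/\|\mathbf x\|$. Let $\mathbf m$ be any median and put $\mathbf x_i=\mathbf y_i-\mathbf m$. Since $F(\mathbf m)\le F(\mathbf 0)\le1$,
$$P\|\mathbf x\|\le1,\qquad\|\mathbf m\|\le2,\qquad P\|\mathbf x\|^2\le9.$$
Optimality of $\mathbf m$ provides subgradients $\boldsymbol\psi_i$ with $\|\boldsymbol\psi_i\|_{q'}\le1$ and $P\boldsymbol\psi=\mathbf 0$, where $\boldsymbol\psi_i=\psi(\tilde{\mathbf x}_i)$ whenever $\mathbf x_i\ne\mathbf 0$. Put $\boldsymbol\theta=\widehat P\boldsymbol\psi$.

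*Step 1: the sample stays away from all lines through $\mathbf m$.* Let $A=\{i:r/4\le\|\mathbf x_i\|\le36/r\}$. For $i\in A$ and $\|\mathbf v\|=1$, define
$$\boldsymbol\phi_i=M\tilde{\mathbf x}_i,\qquad\alpha_i(\mathbf v)=\min_\pm\|\tilde{\mathbf x}_i\pm\mathbf v\|,\qquad f_i(\mathbf v)=1-\langle\boldsymbol\phi_i,M\mathbf v\rangle^2.$$
The quantity $\min_\pm\|\boldsymbol\phi_i\pm M\mathbf v\|_2^2$ lies between $f_i$ and $2f_i$. Thus (6) gives $c\alpha_i^Q\le f_i\le C\alpha_i$.

Apply Assumption 3.3 to the line $\mathbf m+\mathbb R\mathbf v$. The units outside $A$ contribute at most $r/4+9r/36=r/2$, so
$$r\le r/2+(36/r)\,P\,\mathrm I_A\alpha(\mathbf v).$$
By Jensen's inequality, $P\,\mathrm I_Af(\mathbf v)\ge\kappa$ for all $\mathbf v$, where $\kappa=\kappa(q,r)>0$. Moreover, with $\|\cdot\|_F$ the Frobenius norm,
$$\sup_{\mathbf v}\big|(\widehat P-P)\mathrm I_Af(\mathbf v)\big|\le\big|(\widehat P-P)\mathrm I_A\big|+\big\|(\widehat P-P)\mathrm I_A\boldsymbol\phi\boldsymbol\phi^\top\big\|_F.$$
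Each term on the right has second moment at most $K/n$. Hence the event
$$\mathcal E=\{\widehat P\,\mathrm I_Af(\mathbf v)\ge\kappa/2\text{ for all }\mathbf v\}$$
has probability at least $1-C/n$. On $\mathcal E$ we have $\widehat P\,\mathrm I_A\ge\kappa/2$ and $\widehat P\,\mathrm I_A\alpha(\mathbf v)\ge c$ for all $\mathbf v$.

*Step 2: growth of the sample objective.* Let $0<\|\boldsymbol\delta\|\le r/8$. Put $\mathbf z_i=\mathbf x_i-\boldsymbol\delta$ and $B_i=\|\mathbf z_i\|-\langle\boldsymbol\psi_i,\mathbf z_i\rangle\ge0$. Then
$$(8)\qquad\widehat PB=\widehat F(\mathbf m+\boldsymbol\delta)-\widehat F(\mathbf m)+\langle\boldsymbol\theta,\boldsymbol\delta\rangle.$$
For $i\in A$ we have $r/8\le\|\mathbf z_i\|\le C$, so Lemma A.2 gives
$$(9)\qquad B_i\ge c\|M\tilde{\mathbf x}_i-M\tilde{\mathbf z}_i\|_2^2\ge c\|\tilde{\mathbf x}_i-\tilde{\mathbf z}_i\|^Q.$$
Also,
$$\boldsymbol\delta=(\|\mathbf x_i\|-\|\mathbf z_i\|)\tilde{\mathbf x}_i+\|\mathbf z_i\|(\tilde{\mathbf x}_i-\tilde{\mathbf z}_i).$$
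For every real $\lambda$, the triangle inequality gives $\alpha_i(\mathbf v)\le2\|\mathbf v-\lambda\tilde{\mathbf x}_i\|$. It follows that $\|\boldsymbol\delta\|\alpha_i(\tilde{\boldsymbol\delta})\le C\|\tilde{\mathbf x}_i-\tilde{\mathbf z}_i\|$. Combining this with (9), Step 1 and Jensen's inequality,
$$(10)\qquad\widehat PB\ge c\|\boldsymbol\delta\|^Q\quad\text{on }\mathcal E.$$
The same argument with $P$ in place of $\widehat P$ shows that $\mathbf m$ is a strict local minimum of the convex function $F$, so it is unique.

*Step 3: localization.* Let $\boldsymbol\delta$ be $\hat{\mathbf m}-\mathbf m$, scaled down to norm $r/8$ if it is longer. Convexity gives $\widehat F(\mathbf m+\boldsymbol\delta)\le\widehat F(\mathbf m)$. By (8) and (10),
$$(11)\qquad c\|\boldsymbol\delta\|^Q\le\widehat PB\le\langle\boldsymbol\theta,\boldsymbol\delta\rangle\quad\text{on }\mathcal E.$$
For every sample, $\|\hat{\mathbf m}-\mathbf m\|\le\widehat F(\hat{\mathbf m})+\widehat F(\mathbf m)\le2\widehat P\|\mathbf x\|$. Therefore
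$$\|\hat{\mathbf m}-\mathbf m\|\le(16/r)\|\boldsymbol\delta\|+2\big|(\widehat P-P)\|\mathbf x\|\big|,$$
and so
$$E\|\hat{\mathbf m}-\mathbf m\|\le C\,E\|\boldsymbol\delta\|\mathrm I_{\mathcal E}+Cn^{-1/2}.$$
In view of Lemma 1, it remains to bound $E\|\boldsymbol\delta\|\mathrm I_{\mathcal E}$.

*Step 4: the case $q\ge2$.* By (11), $\|\boldsymbol\delta\|\le C\|\boldsymbol\theta\|_{q'}^{1/(q-1)}$ on $\mathcal E$. Lemma 2(2), applied in $\ell_{q'}$, and Jensen's inequality give $E\|\boldsymbol\delta\|\mathrm I_{\mathcal E}\le C\tau^{1/(q-1)}$. Since $n^{-1/2}\le\tau^{1/(q-1)}$, with equality at $q=2$, this proves (3).

*Step 5: curvature in each variable when $q<2$.* Work on $\mathcal E$. Since $M\mathbf x=\|\mathbf x\|^{q/2}M\tilde{\mathbf x}$, for $i\in A$ we have
$$\|M\mathbf x_i-M\mathbf z_i\|_2\le C\|M\tilde{\mathbf x}_i-M\tilde{\mathbf z}_i\|_2+C\|\boldsymbol\delta\|.$$
Now $Q=2$, so (9) and (10) give $\widehat P\,\mathrm I_A\|M\mathbf x-M\mathbf z\|_2^2\le C\widehat PB$. The derivative $M'(t)$ decreases in $|t|$, so
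$$(Mx_{ij}-Mz_{ij})^2\ge\tfrac14\delta_j^2(|x_{ij}|+|\delta_j|)^{q-2}.$$
Here and below, such expressions are read as zero when $\delta_j=0$.

Let $b_j$ be the smallest $b\ge0$ with $\widehat P\,\mathrm I(|x_j|>b)\le\kappa/4$. The units of $A$ with $|x_{ij}|\le b_j$ have $\widehat P$-mass at least $\kappa/4$. Hence
$$\sum_jG_j\le C\widehat PB,\qquad\text{where }G_j=\delta_j^2(b_j+|\delta_j|)^{q-2}.$$
If $|\delta_j|\le b_j$, then $G_j\ge\frac12\delta_j^2b_j^{q-2}$. Otherwise $G_j\ge\frac12|\delta_j|^q$. In either case, Young's inequality gives, for any $\varepsilon>0$,
$$|\theta_j\delta_j|\le\varepsilon G_j+C_\varepsilon\big(\theta_j^2b_j^{2-q}+|\theta_j|^{q'}\big).$$
Sum over $j$, and choose $\varepsilon$ so that $\varepsilon\sum G_j\le\frac12\widehat PB$. Then (11) yields
$$(12)\qquad\|\boldsymbol\delta\|^2\,\mathrm I_{\mathcal E}\le C\sum_j\big(\theta_j^2b_j^{2-q}+|\theta_j|^{q'}\big).$$

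*Step 6: the expectation of (12).* Define
$$w_j=P|\psi_j|^{q'},\qquad s_j=\{(8/\kappa)P|x_j|^q\}^{1/q},\qquad\xi_j=(b_j^q-s_j^q)_+.$$
Then $\sum w_j\le1$ and $\sum s_j^q\le C$. Since $q'>2$, Assumption 3.1 and Lemma 2(3) give
$$E\theta_j^2\le(K/n)\,w_j^{2/q'},\qquad E|\theta_j|^{q'}\le Cw_j/n.$$

For $t>s_j$, Markov's inequality gives $P\,\mathrm I(|x_j|>t)\le\kappa/8$. The event $b_j>t$ requires the corresponding sample fraction to exceed $\kappa/4$. By Chebyshev's inequality, it has probability at most $(C/n)P\,\mathrm I(|x_j|>t)$. Integrating against $qt^{q-1}$ over $t>s_j$ gives $E\xi_j\le Cs_j^q/n$.

The numbers $2/q'$ and $(2-q)/q$ are positive and sum to 1. Thus $b_j^{2-q}\le s_j^{2-q}+\xi_j^{(2-q)/q}$, and Young's inequality gives
$$\theta_j^2b_j^{2-q}\le\theta_j^2s_j^{2-q}+|\theta_j|^{q'}+\xi_j,\qquad w_j^{2/q'}s_j^{2-q}\le w_j+s_j^q.$$
The $j$th term of (12) therefore has expectation at most $C(w_j+s_j^q)/n$. Summing gives $E\|\boldsymbol\delta\|^2\mathrm I_{\mathcal E}\le C/n$, which proves (3). $\square$

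### Proof of Theorem 4

PROOF. We use Lemma 3(1) with independent signs. In each construction, at least $5n/8$ inactive pairs are left over. They are divided as evenly as possible between the types $\{\mathbf e_1,-\mathbf e_1\}$ and $\{\mathbf e_2,-\mathbf e_2\}$. For $n\ge16$, every resulting population then has the form required by Lemma 4.

Let $q\le2$ and $l=\lfloor n/6\rfloor$. Take $l$ active pairs with candidates $\mathbf e_1$ and $\mathbf 0$, and $l$ inactive pairs at the origin. In every split or tied population, $\|\boldsymbol\mu\|_{q'}\le l/n\le a$, so $\mathbf m=\mathbf 0$. Hence $W(D^0,D^g)=|\sum_{h\text{ active}}g_h|/(2n)$, which has expectation at least $cn^{-1/2}$.

Let $q>2$. Put
$$k=\min(p-1,\lfloor n/4\rfloor),\qquad l=\lfloor n/(4k)\rfloor,\qquad\rho=k^{1/q'}\sqrt l/n,\qquad a=\lceil12n\rho\rceil/n.$$
Then $c\tau\le\rho\le n^{-1/q}$. Also $12\rho\le a\le13\rho$, because $n\rho\ge1$. For large $n$ we have $a\le1/16$.

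For each $j=2,\dots,k+1$, take $l$ active pairs with candidates $\pm\mathbf e_j$. Add $na$ inactive pairs at the origin and $na$ inactive pairs with both units at $\mathbf e_1$.

A split population has $\boldsymbol\mu=a\mathbf e_1$, so Lemma 4(1) applies. A tied population has $\mu_1=a$, and $V=\|\boldsymbol\mu^*\|_{q'}$ is random. As in the proof of Theorem 2, $EV\ge\rho/2$. Comparison with the $\ell_2$ norm gives $EV^2\le k^{2/q'-1}kl/n^2=\rho^2$. By the Paley–Zygmund and Markov inequalities,
$$\Pr(\rho/4\le V\le6\rho)\ge\tfrac1{16}-\tfrac1{36}>0.$$
On this event, $a/52\le V\le a/2$. Since $q'<2$,
$$\beta=(a^{q'}+V^{q'})^{1/q'}-a\ge(a^2+V^2)^{1/2}-a\ge c\tau.$$
The two parts of Lemma 4 now give $W(D^0,D^g)\ge c\tau^{1/(q-1)}$ on this event. Lemma 3 completes the proof. $\square$

### Proof of Theorem 5

PROOF. Put $s=q$ in part 1 and $s=q'$ in part 2. Then $1\le s<2$ and $\tau=n^{1/s-1}$. Let $L=\lceil\log n\rceil$.

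By Bernstein (1938), every polynomial of degree at most $L$ differs from $|t|^s$ by at least $cL^{-s}$ somewhere on $[-1,1]$. By duality (Lepski et al. 1999; Cai and Low 2011), there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $L$ such that
$$\alpha_1-\alpha_0=4\eta\ge cL^{-2},\qquad\text{where }\alpha_i=\int|t|^s\,d\nu_i.$$

*The two priors.* Put $b=\lfloor N/(4n)\rfloor$ and $\rho=bn^{1/s}/N$, so that $\tau/8\le\rho\le\tau/4$. Under prior $i$, draw $t_3,\dots,t_{n+2}$ independently from $\nu_i$. For each such $j$, create a block of $b$ units at $\pm\mathbf e_j$, whose signs are conditionally independent with mean $t_j$. The other units, specified below, are the same under both priors. Finally, assign all labels by a uniform random permutation.

Let $\bar t_j$ be the average sign in block $j$, and put $Z=n^{-1}\sum_j|\bar t_j|^s\le1$. The blocks contribute to $\boldsymbol\mu$ a vector of $\ell_s$ norm $\rho Z^{1/s}$. Since $b\ge(\log n)^5/8$,
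$$E|Z-\alpha_i|\le2b^{-1/2}+n^{-1/2}=o(\eta).$$
So, with probability $1-o(1)$, we have $Z\le\alpha_0+\eta$ under prior 0 and $Z\ge\alpha_0+3\eta$ under prior 1. Call such populations typical.

The probability that some block has more than $L$ sampled units is at most
$$n\binom n{L+1}(b/N)^{L+1}\le n4^{-L}=o(1).$$
When no block does, the probability of any sign pattern observed in block $j$ is a polynomial of degree at most $L$ in $t_j$. Its average is the same under both priors. The laws of the data therefore differ by $o(1)$ in total variation.

*Part 1.* Put the other units at the origin. At least three quarters of the distances then equal $\rho Z^{1/q}$. For typical populations from the two priors, these values differ by at least $\rho\eta$. Their distance distributions are thus at least $\lambda=\rho\eta/2$ apart in $W$.

*Part 2.* Put a fraction $\mu_1=\lceil2N\rho\rceil/N\le3\rho$ of the units at $\mathbf e_1$. Let
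$$a^*=\{\mu_1^s+\rho^s(\alpha_0+\eta)\}^{1/s}.$$
Put a fraction $a\in[a^*,a^*+2/N]$ at the origin, chosen so that an even number of units remains. Divide those into opposite pairs, shared as evenly as possible between $\pm\mathbf e_1$ and $\pm\mathbf e_2$.

Since $\rho\to0$, Lemma 4 applies for large $n$, with $\mu_1\le a$ and $\|\boldsymbol\mu^*\|_s\le\rho\le a/2$. Typical populations under prior 0 have $\beta\le0$. Under prior 1, the mean value theorem gives $\beta\ge\rho\eta/4-2/N\ge\rho\eta/8$. Their distance distributions are therefore at least $\lambda=(\rho\eta/8)^{1/(q-1)}/64$ apart.

In both parts, an estimate with error below $\lambda/2$ at a typical population identifies the prior. The two error probabilities of any test sum to at least $1-o(1)$. Hence one of the two average risks is at least $(1-o(1))\lambda/4$, which gives the stated bounds. $\square$
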